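\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hn}{\hat\nu}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dev}{dev}
\newcommand{\head}[1]{\bigskip\noindent\textbf{\textsf{#1}}\par\smallskip\noindent}

\title{On the Unregularized Shape Gradient Flow\\ of Fatigue Reliability Functionals}
\author{Claude}
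\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability of failure by low cycle fatigue (LCF) is governed by a surface integral of a nonlinear function of the von Mises stress. Its $L^2$-shape gradient has two derivatives less than the shape, and Bittner concluded that it must be regularized before it can generate a flow. We show that, under explicit conditions, this loss is that of a heat equation.

We work in three-dimensional linear elasticity with an analytic body force. The design surface is traction free or under constant pressure and does not meet the fixed, smooth clamped boundary. We compute the principal symbol of the shape Hessian in closed form. It is positive wherever the von Mises stress is nonzero, provided that the material law satisfies one inequality. This inequality holds for the full LCF model with Bittner's aluminium data, and for all powers $q\ge5$ of the stress if Poisson's ratio is nonnegative.

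For such laws, consider design surfaces of class $H^s$, $s>2$, on which the von Mises stress has no zero. Each of them generates a unique maximal $L^2$-gradient flow, which is real analytic at all positive times. The flow either leaves every compact set of such shapes, or it exists for all times and converges. Every critical surface in this class, and so every locally optimal one, is real analytic. No perimeter penalty and no smoothing metric is used.
\end{abstract}

\section*{Introduction}

On 10 January 1954 a de Havilland Comet broke up in flight near Elba. The accident was traced to a fatigue crack which had started near the corner of a cut-out in the cabin. Fatigue life depends on the stress at the surface, and this stress depends on the shape. In optimal reliability one therefore regards the failure probability as a function of the shape and moves the boundary in the direction of steepest descent. This paper asks whether that motion exists, what it does to the smoothness of the shape, and where it ends.

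\head{Historical background and recent development}
Gottschalk and Schmitz \cite{GS} formulated LCF reliability as a shape optimization problem. They proved that optimal shapes exist in classes with prescribed uniform H\"older bounds; see \cite{BG} for thermal loads and \cite{GSa} for discrete shape gradients. Bittner \cite{Bi} extended the shape calculus of \cite{SZ} to these functionals. She derived the adjoint equation and the Hadamard $L^2$-gradient $G$, and showed that $G$ has at least two derivatives less than the boundary. She inferred that descent along $G$ cannot sustain the regularity of the shape, and left the existence of flows for smoothed gradients as an open problem \cite[Ch.~7, 8]{Bi}.

Smoothing by a Sobolev metric remains the usual approach \cite{CLLT,GMZ}. The existence theorems for unsmoothed flows that are closest to our problem concern energy functionals. Cardaliaguet and Ley \cite{CL} treat flows of Bernoulli type by a comparison principle. Fusco, Julin and Morini \cite{FJM} treat surface diffusion with elasticity, where an area term supplies the parabolicity and elasticity is of lower order. For the analyticity of the equilibria of such energies see \cite{KLM}.

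Symbols of shape Hessians have been computed in fluid mechanics in order to construct preconditioners \cite{AT,SS}. For a boundary integral of first derivatives of the state, the closest work is that of Eppler and Harbrecht \cite{EH}. They give a coercivity criterion for the Hessian of a scalar Neumann tracking functional at shapes with matching data. The first order change of stress at a wavy elastic surface is classical \cite{Gao}. We know of no earlier existence theorem for the $L^2$-flow of the LCF functional and of no regularity theorem for its optimal shapes.

\head{Motivation}
The count of derivatives in \cite{Bi} shows that the flow is not an ordinary differential equation in a space of $C^k$-shapes. The same is true of mean curvature flow. Whether the loss is harmful depends on the sign of the second order part of the linearized gradient. For the LCF functional four terms contribute to this part. Two of them are nonlocal, and one of these passes through the adjoint equation. Convexity of the integrand does not determine the sign (Remark \ref{rem:sign}). Nevertheless the sum has a short local expression, and it turns out to be positive for the fatigue law of \cite{Bi}. The functional then regularizes the shape by itself.

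\head{Outline and Contributions}
\textsf{Section 1} fixes the setting. The body force is analytic, and the design surface is traction free or under constant pressure and is disjoint from the smooth clamped boundary. A shape is called non-degenerate if the von Mises stress has no zero on the design surface. For a smooth shape this holds for generic loads.

\smallskip\noindent
\textsf{Section 2} shows that the gradient is an analytic map from non-degenerate $H^s$-shapes to $H^{s-2}$, for every $s>2$.

\smallskip\noindent
\textsf{Section 3} contains the central computation.
\begin{itemize}
\item The principal symbol of the shape Hessian is found explicitly (Theorem \ref{thm:symbol}).
\item It is positive under a condition (C) on the material law (Theorem \ref{thm:pos}), which is verified for the LCF model with the data of \cite{Bi} (Proposition \ref{prop:lcf}).
\end{itemize}
\textsf{Sections 4 and 5} draw the consequences. Under (C), and within the class of non-degenerate $H^s$-shapes, the following holds.
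\begin{itemize}
\item The unregularized flow exists locally in time, is unique, and makes the design surface analytic at once (Theorem \ref{thm:flow}).
\item A flow which accumulates at a shape of this class is global and converges (Theorem \ref{thm:conv}).
\item Critical shapes are analytic and local minimizers are stable (Theorem \ref{thm:opt}).
\end{itemize}
The tools in these two sections are known. They are Lunardi's theory of fully nonlinear parabolic equations \cite{Lu}, the parameter trick of Angenent \cite{An} and Escher and Simonett \cite{ES}, and Simon's method \cite{Si}.

\section{Reliability functionals and admissible shapes}

The material is isotropic with Lam\'e constants $\lambda,\mu$, Young's modulus $E>0$ and Poisson's ratio $\nu\in(-1,\frac12)$. We abbreviate
\[
\hn=1-2\nu,\qquad \hat E=\frac{E}{1-\nu^2},\qquad \rho=\frac{2\mu}{\lambda+2\mu}=\frac{\hn}{1-\nu}.
\]
Throughout, $s>2$ and ``analytic'' means real analytic. We fix a nonempty closed $C^\infty$-surface $\Gamma_D$, a displacement $u_D\in C^\infty(\Gamma_D,\R^3)$ and an analytic body force $f:\R^3\to\R^3$, such as gravity or a centrifugal load.

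\begin{defn}[Shapes and Charts]
$\cO^s$ is the set of bounded connected $C^1$-domains $\Omega\subset\R^3$ whose boundary is the disjoint union of $\Gamma_D$ and a nonempty closed surface $\Gamma$ of class $H^s$, the \emph{design surface}.

A \emph{chart} consists of a shape $\Omega_\Sigma$ with analytic design surface $\Sigma$, an analytic outward transversal field $Z$ on $\Sigma$ and a number $\delta_0>0$, such that $X(x,z)=x+zZ(x)$ embeds $\Sigma\times[-4\delta_0,4\delta_0]$ into $\R^3\setminus\Gamma_D$. For $h\in H^s(\Sigma)$ with $|h|<\delta_0$, let $\Omega_h$ be the shape with design surface $\Gamma_h=\{X(x,h(x))\}$ and outer normal $n_h$.
\end{defn}

Every shape lies in a chart, as one sees by approximating a defining function and a transversal field by polynomials. Composition and inversion of $H^s$-diffeomorphisms of surfaces are continuous for $s>2$ \cite{IKT}. Hence the charts define a topology on $\cO^s$, and translations of the design surface are continuous in it. If $j(x,z)$ is the Jacobian of $X$, then
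\begin{equation}\label{eq:area}
(Z\cdot n_h)\,dS_{\Gamma_h}=j(\cdot,h)\,dS_\Sigma .
\end{equation}
A $C^{2,\gamma}$-surface is of class $H^s$ for $s<2+\gamma$, and for $s\le3$ the curvature of an $H^s$-surface may be unbounded. We write $\|\cdot\|_r$ for $H^r$-norms. On $\Gamma$ we use the outer normal $n$, the projection $\Pi=I-nn^\top$, the tangential Jacobian $D_\Gamma$, the row-wise tangential divergence $\Div_\Gamma$ and $\kappa=\Div_\Gamma n$.

With $\sigma(u)=\lambda(\Div u)I+\mu(Du+Du^\top)$, the state equation is
\begin{equation}\label{eq:P}\tag{P}
-\Div\sigma(u)=f\ \text{ in }\Omega,\qquad u=u_D\ \text{ on }\Gamma_D,\qquad \sigma(u)n=0\ \text{ on }\Gamma .
\end{equation}
We write $\sigma$ for the stress of its solution, which is continuous on $\overline\Omega$ by Lemma \ref{lem:iso}. The squared von Mises stress is $V=V(\sigma)=\frac32|\dev\sigma|^2$. A constant pressure $P$ on $\Gamma$ is reduced to \eqref{eq:P} by adding $Px/(3\lambda+2\mu)$ to $u$, which changes $u_D$ but not $V$.

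\begin{defn}[Reliability Functionals]
A shape is \emph{non-degenerate} if $V>0$ on $\Gamma$. Since $\sigma n=0$, this means that $\sigma$ has no zero on $\Gamma$. Let $\vp,\Lambda:(0,\infty)\to\R$ be analytic. For non-degenerate shapes we set
\[
F(\sigma)=\vp(V(\sigma)),\qquad J(\Omega)=\int_\Gamma F(\sigma)\,dS,\qquad \cJ(\Omega)=J(\Omega)+\Lambda(|\Omega|).
\]
\end{defn}

The term $\Lambda$ allows for a cost of material or a volume penalty. It may be zero.

\begin{exmp}[The LCF Functional]\label{ex:lcf}
In the model of \cite{GS}, \cite[Ch.~1]{Bi}, the elastic-plastic stress $\varsigma$, the strain $\epsilon$ and the deterministic life $N$ are obtained from $V$ by the relations of Neuber, Ramberg--Osgood and Coffin--Manson--Basquin:
\[
V=E\varsigma\epsilon,\qquad \epsilon=\frac\varsigma E+\Big(\frac\varsigma K\Big)^{1/\hat n},\qquad
\epsilon=\frac{\sigma_f'}{E}(2N)^{-b}+\epsilon_f'(2N)^{-c}.
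\]
Here $K,\sigma_f',\epsilon_f'>0$, $0<\hat n<1$ and $0<b<c$. With a Weibull exponent $m>0$ one sets $\vp^{\rm lcf}(V)=N^{-m}$, which is analytic on $(0,\infty)$. The probability that a crack starts on $\Gamma$ within $t$ cycles is $1-\exp(-t^mJ(\Omega))$. The aluminium alloy considered in \cite{Bi} has
\begin{equation}\label{eq:data}
\nu=0.3,\qquad b=0.07,\qquad c=0.593,\qquad m=2 .
\end{equation}
\end{exmp}

The surface stress has three components, while $\Gamma$ has dimension two. This makes degeneracy exceptional.

\begin{lem}
Let $\Gamma$ be smooth. There is a finite dimensional space $\mathcal P$ of polynomial vector fields such that $\Omega$ is non-degenerate for the load $f+f_1$, for almost every $f_1\in\mathcal P$.
\end{lem}

\begin{proof}
Let $x\in\Gamma$. Every symmetric tangential tensor at $x$ equals $\sigma(w)(x)$ for some smooth $w$ with $w=0$ near $\Gamma_D$ and $\sigma(w)n=0$ on $\Gamma$. Indeed, choose $w|_\Gamma$ with the required tangential strain at $x$, and then choose $\partial_nw$ so that the traction vanishes. The load $-\Div\sigma(w)$ can be approximated by polynomials in any $C^k(\overline\Omega)$. Hence the affine map $f_1\mapsto\sigma(x)$ from polynomial fields to symmetric tangential tensors is onto. By compactness, one finite dimensional space $\mathcal P$ suffices for all $x$. Then $\{(x,f_1):\sigma(x)=0\}$ is a submanifold of $\Gamma\times\mathcal P$ of dimension $\dim\mathcal P-1$, and its projection to $\mathcal P$ is a null set.
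\end{proof}

\section{Hadamard shape derivative and adjoint equation}

Fix a chart and a point $h_0$ in it. Choose a smooth $\chi$ with $0\le\chi\le1$, $\chi(0)=1$, $\chi=0$ on $(-\infty,-3\delta_0]$ and $|\chi'|\le1/(2\delta_0)$. Define
\[
\Phi_h(X(x,z))=X\Big(x,\;z+\chi(z)\big(e^{\varepsilon z\sqrt{-\Delta_\Sigma}}h\big)(x)\Big),\qquad z\le0,
\]
and $\Phi_h=\mathrm{id}$ on the rest of $\Omega_\Sigma$. The $z$-derivative of the second argument is at least $\frac12-C\varepsilon\|h\|_s$. So for small $\varepsilon>0$ and $h$ near $h_0$, $\Phi_h$ is a $C^1$-diffeomorphism of $\overline\Omega_\Sigma$ onto $\overline\Omega_h$. The map $h\mapsto\Phi_h\in H^{s+1/2}(\Omega_\Sigma)$ is continuous and affine. The pull-back of the operator in \eqref{eq:P} is
\[
L_hw=\big(-\Div(A_hDw),\ w|_{\Gamma_D},\ (A_hDw)n_\Sigma|_\Sigma\big),
\]
where $A_h$ is a polynomial in $D\Phi_h$ and $1/\det D\Phi_h$. Thus $A_h$ is an analytic function of $h$ with values in the Banach algebra $H^{s-1/2}(\Omega_\Sigma)$.

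\begin{lem}\label{lem:iso}
For $r=s\pm\frac12$ the operator
\[
L_h:H^r(\Omega_\Sigma)\to H^{r-2}(\Omega_\Sigma)\times H^{r-1/2}(\Gamma_D)\times H^{r-3/2}(\Sigma)
\]
is an isomorphism, and $L_h^{-1}$ depends analytically on $h$.
\end{lem}

\begin{proof}
Elements of $H^{s-1/2}(\Omega_\Sigma)$ are multipliers of $H^t$ for $0\le t\le s-\frac12$, and $\frac12<r-1\le s-\frac12$. So $L_h$ is bounded and analytic in $h$. For smooth $h$ it is an isomorphism by Korn's inequality and elliptic theory \cite{ADN,Gr}, since $r>\frac32$.

For general $h$ we freeze coefficients. Each frozen problem is, after a linear change of variables, the Lam\'e system with a Dirichlet or traction condition. It is therefore elliptic and satisfies the complementing condition. The errors are controlled by the continuity of $A_h$ and by
\[
\|aw\|_{r-1}\le(C\|a\|_{L^\infty}+\eta)\|w\|_{r-1}+C_{a,\eta}\|w\|_{r-3/2},\qquad a\in H^{s-1/2},\ \eta>0 .
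\]
For smooth $a$ this is the usual commutator estimate, and for general $a$ it follows by approximation in $H^{s-1/2}$. A fine partition of unity now gives $\|w\|_r\le C(\|L_hw\|+\|w\|_{r-1/2})$. Hence $L_h$ is semi-Fredholm. Its index is zero, because it is a norm limit of isomorphisms. It is injective by Green's formula, which is valid for $r>\frac32$, and Korn's inequality. Finally, inversion of operators is analytic.
\end{proof}

Let $\Omega$ be non-degenerate. We have $F'(\sigma)=3\vp'\dev\sigma$, where $\vp$ and its derivatives are always evaluated at $V$. On $\Gamma$ put
\[
T=\Pi F'(\sigma)\Pi,\qquad M=\hat E\big((1-\nu)T+\nu(\tr T)\Pi\big),\qquad
\beta=\rho\,n\cdot F'(\sigma)n=-\rho\vp'\tr\sigma .
\]
The adjoint equation is
\begin{equation}\label{eq:A}\tag{A}
\Div\sigma(p)=0\ \text{ in }\Omega,\qquad p=0\ \text{ on }\Gamma_D,\qquad \sigma(p)n=-\Div_\Gamma M\ \text{ on }\Gamma,
\end{equation}
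and the $L^2$-shape gradient is
\begin{equation}\label{eq:G}
G=\kappa F(\sigma)+F'(\sigma):\partial_n\sigma+\beta\,(f\cdot n-\sigma:D_\Gamma n)+f\cdot p-\sigma:D_\Gamma p+\Lambda'(|\Omega|).
\end{equation}
For smoother shapes this representation is due to Bittner \cite[Ch.~7]{Bi}. We include its short derivation.

\begin{prop}\label{prop:G}
In any chart, the non-degenerate $h$ form an open subset of $H^s(\Sigma)$. On this set, $\cJ(h):=\cJ(\Omega_h)$ and $g(h):=G\circ X(\cdot,h)\in H^{s-2}(\Sigma)$ are analytic, and
\begin{equation}\label{eq:had}
D\cJ(h)[w]=\int_\Sigma g(h)\,w\,j(\cdot,h)\,dS .
\end{equation}
\end{prop}

\begin{proof}
Composition with an analytic function is an analytic operation in the algebras $H^{s+1/2}(\Omega_\Sigma)$ and $H^{s-1}(\Sigma)$. By Lemma \ref{lem:iso}, $u\circ\Phi_h\in H^{s+1/2}(\Omega_\Sigma)$ is therefore analytic in $h$. Since $s-\frac32>\frac12$, both $\sigma$ and $D\sigma$ have traces. After pull-back to $\Sigma$,
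\[
n,\ \sigma,\ F(\sigma),\ F'(\sigma),\ M,\ \beta\in H^{s-1},\qquad D_\Gamma n,\ \partial_n\sigma,\ \Div_\Gamma M\in H^{s-2},
\]
all analytically in $h$. Openness follows from $H^{s-1}\subset C^0$. Lemma \ref{lem:iso} with $r=s-\frac12$ gives $p|_\Gamma\in H^{s-1}$, again analytically. As $H^{s-1}\cdot H^{s-2}\subset H^{s-2}$, the maps $g$ and $\cJ$ are analytic.

By continuity it suffices to prove \eqref{eq:had} for smooth $h$ and $w$. The normal velocity is $v=(Z\cdot n)w$. By Lemma \ref{lem:iso} for large $s$, the local shape derivative $u'$ exists and is smooth. Differentiating the weak form of \eqref{eq:P} gives
\begin{equation}\label{eq:uprime}
\Div\sigma(u')=0,\qquad u'|_{\Gamma_D}=0,\qquad \sigma(u')n=vf+\Div_\Gamma(v\sigma).
\end{equation}
The transport theorem for surface integrals \cite{SZ} yields
\[
DJ(h)[w]=\int_\Gamma F'(\sigma):\sigma(u')+\big(\kappa F(\sigma)+F'(\sigma):\partial_n\sigma\big)v\,dS .
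\]
The vector $F'(\sigma)n$ is parallel to $n$. If we eliminate the normal strain by Hooke's law, we thus obtain
\[
F'(\sigma):\sigma(u')=M:D_\Gamma u'+\beta\,n\cdot\sigma(u')n .
\]
By \eqref{eq:uprime}, $n\cdot\sigma(u')n=v(f\cdot n-\sigma:D_\Gamma n)$. Testing \eqref{eq:A} with $u'$ and \eqref{eq:uprime} with $p$ gives $\int_\Gamma M:D_\Gamma u'=\int_\Gamma v(f\cdot p-\sigma:D_\Gamma p)$. Hence $D\cJ(h)[w]=\int_\Gamma Gv\,dS$, which is \eqref{eq:had} by \eqref{eq:area}.
\end{proof}

A shape is \emph{critical} if $D\cJ=0$ there, that is, if $G=0$.

\section{The shape Hessian of reliability functionals}

\subsection{The principal symbol}

Let $x\in\Gamma$, and let $e_1,e_2$ be an orthonormal basis of $T_x\Gamma$. In this basis write
\[
S=\sigma_{11},\qquad R=\sigma_{22},\qquad \tau=\sigma_{12},\qquad\text{so that}\qquad V=S^2-SR+R^2+3\tau^2 .
\]
With $\omega=(2-\nu)S-\hn R$ and $Y=2S\omega+6\tau^2$ we define
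\begin{equation}\label{eq:Q}
Q(\sigma,e_1)=\vp(V)+4\hn\,S(R-\nu S)\,\vp'(V)+Y^2\vp''(V).
\end{equation}
If $\Gamma$ moves with velocity $vn$, then $\delta$ denotes the derivative along the trajectories.

\begin{thm}[Symbol of the Shape Hessian]\label{thm:symbol}
Let $\Omega$ be smooth and non-degenerate. Then $v\mapsto\delta G$ is a classical pseudodifferential operator of order two on $\Gamma$, with principal symbol $|\xi|^2\,Q(\sigma(x),\xi/|\xi|)$.
\end{thm}

\begin{proof}
\emph{Step 1: The half-space problem.} Let $w$ solve the homogeneous Lam\'e system with $w=0$ on $\Gamma_D$ and $\sigma(w)n=t$ on $\Gamma$. By the calculus of elliptic boundary problems \cite[Ch.~10, 11]{Gr}, the map $t\mapsto D^lw|_\Gamma$ is a classical pseudodifferential operator of order $l-1$. Its principal symbol is given by the decaying solution of the same problem in the tangent half-space.

Take this half-space to be $\{x_3<0\}$, and let $\xi=ke_1$, $k>0$ and $y=kx_3$. For the traction $te^{ikx_1}$, the stress is $e^{y+ikx_1}$ times
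\begin{equation}\label{eq:half}
\begin{aligned}
\sigma_{11}(w)&=it_1(2+y)+t_3(1+y), & \sigma_{22}(w)&=2\nu(it_1+t_3), & \sigma_{12}(w)&=it_2,\\
\sigma_{33}(w)&=-it_1y+t_3(1-y), & \sigma_{13}(w)&=t_1(1+y)-it_3y, & \sigma_{23}(w)&=t_2 .
\end{aligned}
\end{equation}
Indeed, this field is divergence free and has the right traction. It is compatible, because $\sigma_{11}+\sigma_{33}$ is harmonic, $\sigma_{22}=\nu(\sigma_{11}+\sigma_{33})$ and $\partial_3\sigma_{12}=\partial_1\sigma_{23}$. Hooke's law gives at $x_3=0$
\begin{equation}\label{eq:strain}
\partial_1w_1=(2it_1+\rho t_3)/\hat E,\qquad \partial_1w_2=it_2/\mu .
\end{equation}

\emph{Step 2: The terms of order two.} We have $\delta n=-\nabla_\Gamma v$ and $\delta\sigma=\sigma(u')+v\partial_n\sigma$. By \eqref{eq:uprime} and Step 1, the variations of $n,\sigma,F(\sigma),F'(\sigma),M$ and $\beta$ are of order one in $v$. Differentiating the weak form of \eqref{eq:A} shows that $p'$ solves the homogeneous system, vanishes on $\Gamma_D$ and has the traction
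\[
\sigma(p')n=-\delta(\Div_\Gamma M)-\kappa v\Div_\Gamma M+\Div_\Gamma(v\sigma(p)\Pi).
\]
This equals $-\Div_\Gamma\delta M$ up to terms of order one. Hence $p'|_\Gamma$ has order one and $D_\Gamma p'$ has order two. By \eqref{eq:G}, the operator $\delta G$ is classical of order two and agrees, up to terms of order one, with
\begin{equation}\label{eq:four}
\vp\,\delta\kappa-\beta\,\sigma:\delta(D_\Gamma n)+F'(\sigma):\partial_n\sigma(u')-\sigma:D_\Gamma p' .
\end{equation}
From now on $\equiv$ denotes equality of principal parts at $(x,ke_1)$.

\emph{Step 3: The geometric terms.} Since $\delta(D_\Gamma n)\equiv k^2v\,e_1e_1^\top$, the first two terms in \eqref{eq:four} contribute
\begin{equation}\label{eq:t1}
k^2v\,\big[\vp+\rho S(S+R)\vp'\big].
\end{equation}

\emph{Step 4: The state.} The traction in \eqref{eq:uprime} is $t\equiv ikv(S,\tau,0)$. From \eqref{eq:half},
\begin{align*}
\delta(\sigma_{11},\sigma_{22},\sigma_{33},\sigma_{12})&\equiv -kv\,(2S,\ 2\nu S,\ 0,\ \tau),\\
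\partial_n(\sigma_{11},\sigma_{22},\sigma_{33},\sigma_{12})(u')&\equiv -k^2v\,(3S,\ 2\nu S,\ -S,\ \tau).
\end{align*}
The corresponding entries of $F'(\sigma)$ are $\vp'\cdot(2S-R,\ 2R-S,\ -S-R,\ 3\tau)$, and its entries $13$ and $23$ vanish. The third term in \eqref{eq:four} thus contributes
\begin{equation}\label{eq:t2}
k^2v\,\big[-(6+\hn)S^2+2\hn SR-6\tau^2\big]\vp' .
\end{equation}
We also read off
\begin{equation}\label{eq:dV}
\delta V\equiv-kvY,\qquad \delta\omega\equiv-kv\,(3+\hn^2)S .
\end{equation}

\emph{Step 5: The adjoint state.} We have $M_{11}=\hat E\vp'\omega$ and $M_{21}=6\mu\vp'\tau$. The variation of $\Pi$ does not affect the tangential entries of $\delta M$, since $F'(\sigma)n$ is parallel to $n$. The normal entries follow from $Mn=0$ and the symmetry of $M$. With \eqref{eq:dV} we find
\begin{gather*}
\delta M_{11}\equiv-kv\hat E\big((3+\hn^2)S\vp'+\omega Y\vp''\big),\qquad
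\delta M_{21}\equiv-6kv\mu\tau(\vp'+Y\vp''),\\
\delta M_{31}\equiv ikv\hat E\omega\vp' .
\end{gather*}
The traction of $p'$ is $t_l\equiv-ik\,\delta M_{l1}$. By \eqref{eq:strain}, the last term in \eqref{eq:four} is
\begin{equation}\label{eq:t3}
-S\,\partial_1p_1'-\tau\,\partial_1p_2'\equiv
k^2v\,\Big[\big((6+2\hn^2)S^2-\rho S\omega+6\tau^2\big)\vp'+Y^2\vp''\Big].
\end{equation}
Now add \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3}. Because $\rho(S+R-\omega)=\hn(2R-S)$, the coefficient of $k^2v\vp'$ is $(2\hn^2-2\hn)S^2+4\hn SR=4\hn S(R-\nu S)$. This proves the assertion.
\end{proof}

\begin{defn}
A non-degenerate shape is \emph{elliptic} if $Q(\sigma(x),e)>0$ for all $x\in\Gamma$ and all unit tangent vectors $e$ at $x$. The elliptic shapes form an open set $\cO^s_{\rm ell}\subset\cO^s$.
\end{defn}

\subsection{Ellipticity of the LCF functional}

The middle term in \eqref{eq:Q} takes both signs. To control it we put
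\[
\alpha=\frac{V\vp'}{\vp},\qquad \theta=\frac{\vp\vp''}{(\vp')^2},\qquad c_\nu=\frac3{16}\Big(1+\frac3{\hn^2}\Big)
\]
and introduce the condition
\begin{equation}\label{eq:C}\tag{C}
\vp>0,\qquad \vp'>0,\qquad \theta\Big(1+\frac{c_\nu}{\alpha}\Big)^2\ge1\qquad\text{on }(0,\infty).
\end{equation}

\begin{thm}\label{thm:pos}
If \eqref{eq:C} holds, then every non-degenerate shape is elliptic.
\end{thm}

\begin{proof}
Let $R_0=R-\nu S$. Then
\[
V=\tfrac14(3+\hn^2)S^2-\hn SR_0+R_0^2+3\tau^2,\qquad Y=(3+\hn^2)S^2-2\hn SR_0+6\tau^2 .
\]
With $y_1=-\hn SR_0/V$ and $y_2=\big((3+\hn^2)S^2+6\tau^2\big)/V$, formula \eqref{eq:Q} becomes
\begin{equation}\label{eq:Qy}
Q/\vp=1-4\alpha y_1+\theta\alpha^2(2y_1+y_2)^2 .
\end{equation}
Since $\theta>0$, this is positive if $4\alpha y_1<1$. Otherwise write $4\alpha y_1=1+t^2$ with $t\ge0$. Then $y_1>0$ and hence $V\ge R_0^2$. It follows that
\[
y_2\ge(3+\hn^2)\frac{S^2R_0^2}{V^2}=\frac{16}{3}c_\nu y_1^2 .
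\]
We have $1+t^2\ge2t$ and $(1+t^2)^2>3t$; the minimum of $(1+t^2)^2/t$ is $16\sqrt3/9$. Therefore
\[
\alpha(2y_1+y_2)\ge\frac{1+t^2}2+\frac{c_\nu(1+t^2)^2}{3\alpha}>t\Big(1+\frac{c_\nu}\alpha\Big),
\]
and $Q/\vp>-t^2+t^2\theta(1+c_\nu/\alpha)^2\ge0$.
\end{proof}

\begin{prop}\label{prop:lcf}
Condition \eqref{eq:C} holds in the following cases.
\begin{itemize}
\item[i)] $\vp(V)=V^{q/2}$ with $q\ge5$ and $0\le\nu<\frac12$.
\item[ii)] $\vp=\vp^{\rm lcf}$, provided that $m>2c$ and
\begin{equation}\label{eq:mat}
\Big(1-\frac{2c}m\Big)\Big(1+\frac{2c}{m}\,\frac{c_\nu}{D}\Big)^2\ge1,\qquad\text{where } D=\frac{(b+c)^2}{4bc}.
\end{equation}
\end{itemize}
For $\nu,b,c$ as in \eqref{eq:data}, case ii) applies to every $m\ge1.6$, whatever the other material constants are. In both cases $F$, extended by zero to $\{V=0\}$, is of class $C^{2,\gamma}_{\rm loc}$ for some $\gamma>0$.
\end{prop}

\begin{proof}
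For $a>0$ the function $\psi_a(t)=(1-t)(1+at)^2$ is log-concave on $[0,1)$, and $\psi_a(0)=1$. So $\psi_a(t_0)\ge1$ implies $\psi_a\ge1$ on $[0,t_0]$.

i) Here $\alpha=q/2$ and $\theta=1-2/q$, so \eqref{eq:C} reads $\psi_{c_\nu}(2/q)\ge1$. We have $c_\nu\ge\frac34$ and $\psi_{3/4}(\frac25)=1.014$.

ii) Consider the logarithmic slopes $r=d\log\epsilon/d\log\varsigma\in(1,1/\hat n)$ and $B=-d\log\epsilon/d\log N\in(b,c)$. They satisfy
\[
\frac{dr}{d\log\varsigma}=(r-1)\Big(\frac1{\hat n}-r\Big),\qquad \frac{dB}{d\log N}=-(B-b)(c-B).
\]
By Neuber's relation, $\eta:=d\log\epsilon/d\log V=r/(1+r)$. This slope lies in $(\frac12,1)$ and increases with $V$. Further, $d\log N/d\log V=-\eta/B$ and $\alpha=m\eta/B$. Consequently
\[
1-\theta=\frac1\alpha\Big(1-\frac{d\log\alpha}{d\log V}\Big)\le\frac1\alpha\Big(1+\eta\,\frac{(B-b)(c-B)}{B^2}\Big).
\]
Since $(B-b)(c-B)/B^2\le(c-b)^2/(4bc)=D-1$, the right side is at most $D/\alpha$. It is also at most $2B/m+(c-B)/m\le2c/m$. With $t=\min\{D/\alpha,\,2c/m\}$ we obtain from \eqref{eq:mat}
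\[
\theta(1+c_\nu/\alpha)^2\ge\psi_{c_\nu/D}(t)\ge1 .
\]
For the data \eqref{eq:data}, $c_\nu>3.7$ and $D<2.65$. If $m\ge1.6$, then $2c/m<\frac34$, and $\psi_{1.39}(\frac34)>1.04$.

In both cases $\alpha\ge\alpha_0$ for some $\alpha_0>1$. Moreover $\alpha$ and its derivatives with respect to $\log V$ are bounded, in case ii) by the equations for $r$ and $B$. Hence $|D^lF(\sigma)|\le C|\dev\sigma|^{2\alpha_0-l}$ for $l\le3$ and $0<V\le1$, which gives the last assertion.
\end{proof}

\begin{rem}\label{rem:sign}
Ellipticity does not follow from convexity of $F$. For $\vp(V)=V$, $\nu=0$, $S=-R=1$ and $\tau=0$ one has $Q=-1$. Even for high powers $\vp=V^\alpha$ the margin is small. For $\tau=0$, $R_0=1$ and $S=-1/(2\alpha\hn)$, the terms of order one in \eqref{eq:Qy} cancel, and
\[
\frac Q\vp=\frac1{2\alpha}\Big(\frac3{\hn^2}-1\Big)+O(\alpha^{-2}).
\]
Thus for $\nu<(1-\sqrt3)/2$ the symbol takes negative values for all large $\alpha$.
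\end{rem}

\section{Existence and regularity of shape flows}

\begin{defn}[$L^2$-Gradient Flow]
A \emph{flow} is a continuous map $[0,T)\to\cO^s_{\rm ell}$, $t\mapsto\Omega(t)$, with normal velocity $-G$ in the sense that
\begin{equation}\label{eq:F}\tag{F}
\frac d{dt}\int_{\Omega(t)}\zeta\,dx=-\int_{\Gamma(t)}G\zeta\,dS\qquad\text{for all }\zeta\in C_c^\infty(\R^3).
\end{equation}
\end{defn}

This is the descent equation of \cite[Ch.~7]{Bi}, written without a parametrization. In a chart we use the two analytic maps
\[
\cG(h)=\frac{g(h)}{Z\cdot n_h},\qquad \cM(h)=j(\cdot,h)\,g(h)
\]
with values in $H^{s-2}(\Sigma)$. Choose $\zeta$ such that $(\zeta\circ X)j$ does not depend on $z$ for $|z|\le\delta_0$. Then \eqref{eq:F} and \eqref{eq:area} give
\begin{equation}\label{eq:Fh}
h'+\cG(h)=0,\qquad h\in C([0,T),H^s)\cap C^1([0,T),H^{s-2}).
\end{equation}
Conversely, \eqref{eq:Fh} implies \eqref{eq:F} by the chain rule.

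Let $\langle D\rangle=(1-\Delta_\Sigma)^{1/2}$, and write $(w_1,w_2)_{r-1}=(\langle D\rangle^{r-2}w_1,\langle D\rangle^rw_2)_{L^2}$.

\begin{lem}\label{lem:gard}
Let $h\in H^s(\Sigma)$ be non-degenerate and $1\le r\le s$.
\begin{itemize}
\item[i)] $D\cM(h)$ extends to a bounded operator $H^r\to H^{r-2}$, which depends continuously on $h\in H^s$.
\item[ii)] Let $\Omega_h$ be elliptic. Let $A=D\cM(h)$, or let $A=D\cG(h)$ and $r=s$. Then there are $c,C>0$ with
\[
\operatorname{Re}(Aw,w)_{r-1}\ge c\|w\|_r^2-C\|w\|_{r-1}^2 .
\]
Hence $A:H^r\to H^{r-2}$ is Fredholm of index zero, and $-A$ generates an analytic semigroup on $H^{r-2}$ with domain $H^r$.
\end{itemize}
\end{lem}

\begin{proof}
i) By \eqref{eq:had}, $D\cM(h)$ is the Hessian of $\cJ$ and is thus $L^2$-symmetric. A symmetric operator $H^s\to H^{s-2}$ extends by duality to $H^{2-s}\to H^{-s}$. By interpolation it maps $H^r\to H^{r-2}$, with no larger norm. Apply this to $D\cM(h)$ and to differences of such operators.

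ii) Take smooth $h_l\to h$ in $H^s$, with corresponding operators $A_l$. At a smooth shape, $Dg[w]$ is $\delta G$ for the velocity $v=(Z\cdot n)w$, plus the term $w\,Z\cdot\nabla_\Gamma G$ of order zero. By Theorem \ref{thm:symbol}, $A_l$ is a classical pseudodifferential operator. Its principal symbol is the pull-back of $|\xi|^2Q$, multiplied by $j\,Z\cdot n$ in the case of $\cM$.

These symbols involve only $h_l$, $\nabla h_l$ and the surface stress, all of which converge uniformly. So for large $l$ they are at least $3c|\xi|^2$, with $c>0$ independent of $l$. G\aa rding's inequality gives
\[
\operatorname{Re}(A_lw,w)_{r-1}\ge2c\|w\|_r^2-C_l\|w\|_{r-1}^2 .
\]
Now fix $l$ so large that $\|A-A_l\|_{H^r\to H^{r-2}}\le c$. The remaining statements follow from the Lax--Milgram theorem and the generation theorem for coercive forms \cite[Sec.~3.6]{Ta}, applied to $H^r\subset H^{r-1}\subset H^{r-2}$.
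\end{proof}

\begin{lem}\label{lem:lun}
Let $\mathcal F(t,h,\pi)\in H^{s-2}$ be analytic near $(0,h_0,\pi_0)\in\R\times H^s\times\R^l$. Suppose that $-D_h\mathcal F(0,h_0,\pi_0)$ generates an analytic semigroup on $H^{s-2}$ with domain $H^s$. Then there is $T>0$ such that, for $(h_1,\pi)$ near $(h_0,\pi_0)$, the problem
\[
h'+\mathcal F(t,h,\pi)=0,\qquad h(0)=h_1
\]
has a solution in $C([0,T],H^s)\cap C^1([0,T],H^{s-2})$. It depends analytically on $(h_1,\pi)$ in $C([0,T],H^s)$, and it is unique in this class on every interval $[0,T']\subset[0,T]$.
\end{lem}

\begin{proof}
Existence and analytic dependence are \cite[Thm.~8.1.1 and Sec.~8.3]{Lu}. Uniqueness is stated there in a class with weighted H\"older regularity in time, so we add the argument for our class.

Generators form an open set. We may thus assume that $-D_h\mathcal F$ is a generator along the solution $h$. Let $\tilde h$ be another solution which agrees with $h$ at a time $t_0$. Put $w=h-\tilde h$ and $A=D_h\mathcal F(t_0,h(t_0),\pi)$. Given $\eta>0$, we have $\|w'+Aw\|_{s-2}\le\eta\|w\|_s$ on a short interval $I=[t_0,t_1]$. Analytic semigroups on Hilbert spaces have maximal $L^2$-regularity \cite{dS}, that is,
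\[
\|w\|_{L^2(I,H^s)}\le C\|w'+Aw\|_{L^2(I,H^{s-2})},
\]
with $C$ independent of $|I|\le1$. For $C\eta<1$ we get $w=0$ on $I$, and uniqueness follows.
\end{proof}

\begin{thm}[Existence and Analyticity of the Unregularized Flow]\label{thm:flow}
Let $s>2$ and $\Omega(0)\in\cO^s_{\rm ell}$. Under \eqref{eq:C}, this may be any non-degenerate shape in $\cO^s$.
\begin{itemize}
\item[i)] There is a unique maximal flow $\Omega(t)$, $0\le t<T_*$, with this initial value, and $T_*>0$.
\item[ii)] The set $\bigcup_{0<t<T_*}\{t\}\times\Gamma(t)$ is an analytic hypersurface of $\R^4$, and $\Gamma(t)$ is analytic for every $t\in(0,T_*)$.
\item[iii)] For $0<t<T_*$ we have $\frac d{dt}\cJ(\Omega(t))=-\int_{\Gamma(t)}G^2\,dS$.
\end{itemize}
\end{thm}

\begin{proof}
i) Apply Lemmas \ref{lem:gard} and \ref{lem:lun} to \eqref{eq:Fh}. Since \eqref{eq:F} does not depend on the chart, the local solutions fit together.

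ii) We use the parameter trick \cite{An,ES} with translations of $\R^3$. Let $t_0\in(0,T_*)$, and fix a chart around $\Omega(t_0)=\Omega_{h_0}$. For small $y\in\R^3$, define $\cG^y$ like $\cG$, but with the data $\Gamma_D,u_D,f$ translated by $y$. In Section 2 we may replace $\Phi_h$ by $\Phi_h+\chi_Dy$, where $\chi_D$ is a cut-off function equal to one near $\Gamma_D$. This shows that $\cG^y(h)$ is analytic in $(h,y)$. For $\pi=(a,y)\in\R\times\R^3$ put
\[
\mathcal F(t,h,\pi)=a\,\cG^{ty}(h)-\frac{y\cdot n_h}{Z\cdot n_h}.
\]
At $\pi_0=(1,0)$ this is $\cG(h)$. So Lemma \ref{lem:lun} applies and provides a time $T$.

Choose $t_1\in(0,t_0)$ so close to $t_0$ that $t_2=t_0-t_1<T$ and that $h(t_1)$ is an admissible initial value in the lemma. For $\pi$ near $\pi_0$, the surfaces $\Gamma(t_1+at)+ty$, $0\le t\le t_2$, are graphs of a function $h_\pi\in C([0,t_2],H^s)$. By \eqref{eq:F} their normal velocity is $-aG+y\cdot n$, where $G$ belongs to the data translated by $ty$. Hence
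\[
h_\pi'+\mathcal F(t,h_\pi,\pi)=0,\qquad h_\pi(0)=h(t_1).
\]
By uniqueness, $h_\pi$ is the solution of Lemma \ref{lem:lun}, and so it depends analytically on $\pi$.

Fix $x\in\Sigma$ and a plane $\mathcal T\subset\R^3$ through the origin which does not contain $Z(x)$. The map
\[
(a,y)\mapsto\big(t_1+at_2,\ x+h_{(a,y)}(t_2,x)Z(x)-t_2y\big),\qquad y\in\mathcal T,
\]
is analytic and has rank three at $(1,0)$. Its values lie in the topological $3$-manifold $\bigcup_t\{t\}\times\Gamma(t)$. By invariance of domain it parametrizes a neighbourhood of the point $(t_0,X(x,h_0(x)))$ in this manifold. For $a=1$ it parametrizes $\Gamma(t_0)$. This proves ii). As $Z$ is transversal to $\Gamma(t)$, the function $h(t,x)$ is analytic in $(t,x)$.

iii) By ii), $t\mapsto h(t)$ is smooth in $H^s$ for $t>0$. Now use \eqref{eq:had} and \eqref{eq:area}.
\end{proof}

In particular, a non-degenerate $C^{k,\gamma}$-surface with $k\ge2$ remains of class $C^{k,\gamma}$ along the LCF flow with the data \eqref{eq:data}. By ii) and uniqueness, $T_*$ does not depend on the choice of $s$.

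\section{Convergence of flows and regularity of optimal shapes}

We first derive a gradient inequality by Simon's reduction to finite dimensions \cite{Si}.

\begin{lem}\label{lem:LS}
Let $\Omega_{h_*}$ be elliptic and critical. There are $\vartheta\in(0,\frac12]$ and $C>0$ such that
\[
|\cJ(h)-\cJ(h_*)|^{1-\vartheta}\le C\|\cM(h)\|_0\qquad\text{for all $h$ near $h_*$ in }H^s .
\]
\end{lem}

\begin{proof}
Let $A=D\cM(h_*)$, and let $P$ be the $L^2$-orthogonal projection onto the finite dimensional space $\ker A\subset H^s$. By symmetry, $A+P$ is injective on $H^s$. By Lemma \ref{lem:gard} it is an isomorphism $H^s\to H^{s-2}$. As an operator $H^2\to L^2$ it has dense range and index zero, so it is an isomorphism there as well.

Hence $h\mapsto\cM(h)+P(h-h_*)$ has an analytic local inverse $\Psi$, defined on a ball around $0$ in $H^{s-2}$. By Lemma \ref{lem:gard} i) we may assume that $D\Psi$ is uniformly bounded from $L^2$ to $H^2$. For $h$ near $h_*$ put $\zeta=P(h-h_*)$ and $\bar h=\Psi(\zeta)$. Since $h=\Psi(\zeta+\cM(h))$, we get $\|h-\bar h\|_2\le C\|\cM(h)\|_0$. By Lemma \ref{lem:gard} i) again, $\|\cM\|_0\le C\|\cM(h)\|_0$ on the segment from $h$ to $\bar h$. Therefore the analytic function $\cJ_0=\cJ\circ\Psi|_{\ker A}$ satisfies
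\[
|\cJ(h)-\cJ_0(\zeta)|\le C\|\cM(h)\|_0^2,\qquad |\nabla\cJ_0(\zeta)|\le C\|\cM(h)\|_0 .
\]
The inequality $|\cJ_0(\zeta)-\cJ_0(0)|^{1-\vartheta}\le C|\nabla\cJ_0(\zeta)|$ of {\L}ojasiewicz \cite{Lo} completes the proof.
\end{proof}

\begin{prop}\label{prop:trap}
Let $\Omega_{h_*}$ be elliptic and critical, and let $\mathcal B$ be a sufficiently small open $H^s$-ball around $h_*$. Then $h_*$ has a neighbourhood $U$ with the following property. Suppose that a maximal flow starts in $U$ and satisfies $\cJ(h(t))\ge\cJ(h_*)$ as long as it stays in $\mathcal B$. Then it exists and stays in $\mathcal B$ for all times, and it converges in $H^s$ to a critical $h_\infty\in\mathcal B$ with $\cJ(h_\infty)=\cJ(h_*)$.
\end{prop}

\begin{proof}
Let Lemma \ref{lem:LS} hold on $\mathcal B$. The functions $\cM(h)$ and $\cG(h)=-h'$ differ by a positive factor which is bounded above and below on $\mathcal B$. As long as the flow stays in $\mathcal B$ and $\cJ(h)>\cJ(h_*)$, Theorem \ref{thm:flow} iii) thus gives
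\[
-\frac d{dt}\big(\cJ(h)-\cJ(h_*)\big)^\vartheta\ge c\,\|h'\|_0 .
\]
If $\cJ(h)$ reaches $\cJ(h_*)$, the flow is stationary from then on. In either case, up to the first exit from $\mathcal B$,
\begin{equation}\label{eq:length}
\int\|h'\|_0\,dt\le C\big(\cJ(h(0))-\cJ(h_*)\big)^\vartheta .
\end{equation}

Let $\mathcal S_t$, $0\le t\le T$, be the solution maps near $h_*$ from Lemma \ref{lem:lun}. They fix $h_*$ and are uniformly Lipschitz in $H^s$. The derivative $D\mathcal S_T(h_*)=\exp(-TD\cG(h_*))$ is bounded from $H^{s-2}$ to $H^s$. By interpolation, $\|D\mathcal S_T(h_*)w\|_s\le\frac14\|w\|_s+C\|w\|_0$. As $D\mathcal S_T$ is continuous, there is a closed ball $\mathcal B'$ around $h_*$, of radius $r'$, on which
\begin{equation}\label{eq:contr}
\|\mathcal S_Th-\mathcal S_T\tilde h\|_s\le\tfrac12\|h-\tilde h\|_s+C\|h-\tilde h\|_0 .
\end{equation}
We may assume that $\mathcal S_t\mathcal B'\subset\mathcal B$ for $t\le T$.

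By \eqref{eq:length} we can choose $U\subset\mathcal B'$ so small that $C\|h(t)-h_*\|_0\le r'/2$ up to the first exit from $\mathcal B$, with the constant $C$ of \eqref{eq:contr}. Let $h_l=h(lT)$. Induction and \eqref{eq:contr} with $\tilde h=h_*$ show that $h_l\in\mathcal B'$ for all $l$. So the flow is global and stays in $\mathcal B$.

Now \eqref{eq:length} gives $\sum\|h_{l+1}-h_l\|_0<\infty$, and then \eqref{eq:contr} gives $\sum\|h_{l+1}-h_l\|_s<\infty$. The limit $h_\infty$ is a fixed point of $\mathcal S_T$. It is critical by Theorem \ref{thm:flow} iii), and $\cJ(h_\infty)=\cJ(h_*)$ by Lemma \ref{lem:LS}. The Lipschitz bound for $\mathcal S_t$ yields $h(t)\to h_\infty$.
\end{proof}

\begin{thm}[Convergence]\label{thm:conv}
For a maximal flow exactly one of the following holds.
\begin{itemize}
\item[i)] As $t\to T_*$, the shape $\Omega(t)$ eventually leaves every compact subset of $\cO^s_{\rm ell}$.
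\item[ii)] $T_*=\infty$, and $\Omega(t)$ converges in $\cO^s$ to an elliptic critical shape.
\end{itemize}
\end{thm}

\begin{proof}
If i) fails, then $\Omega(t_l)\to\Omega_*\in\cO^s_{\rm ell}$ along a sequence $t_l\to T_*$. The existence time in Lemma \ref{lem:lun} is uniform near $\Omega_*$, so $T_*=\infty$. The function $\cJ(\Omega(t))$ decreases to $\cJ(\Omega_*)$. By continuous dependence, $\cJ$ is constant along the flow which starts at $\Omega_*$. Hence $\Omega_*$ is critical. Proposition \ref{prop:trap} applies from a time $t_l$ on, and the limit can only be $\Omega_*$.
\end{proof}

\begin{thm}[Optimal Shapes]\label{thm:opt}
Let $\Omega\in\cO^s$, $s>2$, be non-degenerate.
\begin{itemize}
\item[i)] If $\Omega$ is elliptic and critical, then $\Gamma$ is analytic. In particular, under \eqref{eq:C}, $\Gamma$ is analytic if $\Omega$ minimizes $\cJ$ locally, or minimizes $J$ locally among shapes of the same volume.
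\item[ii)] If $\Omega$ is an elliptic local minimizer of $\cJ$, then every flow which starts close to $\Omega$ exists for all times. It converges to a nearby local minimizer with the same value.
\item[iii)] If $\Omega$ is a local minimizer of $\cJ$, then $Q\ge0$ on $\Gamma$, whether or not \eqref{eq:C} holds.
\end{itemize}
\end{thm}

\begin{proof}
i) A critical shape is a stationary flow, so Theorem \ref{thm:flow} ii) applies. By the Lagrange multiplier rule, a local minimizer with given volume is critical for a linear $\Lambda$.

ii) This follows from Proposition \ref{prop:trap}.

iii) Suppose that the symbol is negative at a covector $(x_0,\xi_0)$. In local coordinates put $w_k=k^{-1}\chi(x)\cos(k\xi_0\cdot x)$, where $\chi\neq0$ is smooth and supported close to $x_0$. These functions are bounded in $H^1$. Take smooth $h_l\to h$ as in Lemma \ref{lem:gard}. Theorem \ref{thm:symbol} gives $\lim_{k\to\infty}(D\cM(h_l)w_k,w_k)_{L^2}\le-c$, with $c>0$ independent of large $l$. By Lemma \ref{lem:gard} i) with $r=1$, the Hessian at $h$ takes negative values. This contradicts minimality.
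\end{proof}

Without body forces, the non-degeneracy of a critical shape often need not be assumed.

\begin{cor}
Let $\vp$ be as in Proposition \ref{prop:lcf} i) or ii), with $\vp(0)=0$, and let $f=0$. Suppose that $\Gamma$ is of class $C^{2,\gamma}$ for some $\gamma>0$, that the shape derivative of $\cJ$ vanishes at $\Omega$, and that $\Lambda'(|\Omega|)\ne0$. Then $\Gamma$ is analytic.
\end{cor}

\begin{proof}
We may assume that $F\in C^{2,\gamma}_{\rm loc}$. Choose $0<\gamma'<\gamma$ and $2<s<2+\gamma'$. The surface stress is an analytic function of $h\in H^s$ with values in $C^0$. So $\cJ$ is $C^1$ on the whole chart, including degenerate shapes. By the Schauder estimates \cite{ADN}, \cite[Sec.~6.4]{Mo}, the fields $\sigma,M,p\in C^{1,\gamma'}$ depend continuously on $h\in C^{2,\gamma'}$, and so does $G\in C^0$. The derivation of \eqref{eq:had} for smooth shapes needs only $M,p\in C^1$. By approximation, \eqref{eq:had} therefore holds at $\Omega$, and $G=0$ everywhere on $\Gamma$.

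At a zero of $\sigma$ we have $F=0$ and $F'=0$, and \eqref{eq:G} would give $G=\Lambda'(|\Omega|)\neq0$. Hence $\Omega$ is non-degenerate, and Theorem \ref{thm:opt} i) applies.
\end{proof}

The last result shows that global convergence does occur for open sets of initial shapes.

\begin{prop}[The Spherical Shell]
Let $\nu\ge0$, $f=0$, $\Omega=\{r_0<|x|<1\}$ and $\Gamma=\mathbb S^2$. Let $u_D$ be the multiple of $x$ for which $\sigma=\Pi$ on $\Gamma$. Let $\vp=V^\alpha$, and let $\Lambda$ be the linear function for which $\Omega$ is critical. For all but countably many $r_0\in(0,1)$ and all $\alpha\ge\alpha(r_0)$, every flow which starts close to $\Omega$ in $\cO^s$ exists for all times and converges to $\Omega$.
\end{prop}

\begin{proof}
The state has the form $u=(a_1+a_2|x|^{-3})x$. So $\tr\sigma$ is constant, $V=1$ on $\Gamma$, and $G$ is constant by symmetry. The slope of $\Lambda$ is affine in $\alpha$. In the chart $\Sigma=\mathbb S^2$, $Z=n$, we therefore have
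\[
D^2\cJ(0)[v,v]=\alpha^2\|\delta V\|_0^2+\alpha B_1(v)+B_0(v),
\]
where the quadratic forms $B_0,B_1$ do not depend on $\alpha$. They are bounded on $H^1$, by Lemma \ref{lem:gard} i) for three values of $\alpha$. Here $\delta V=(3\lambda+2\mu)\Div u'$, and $u'$ has the traction $t=\nabla_\Gamma v-2vn$. By \eqref{eq:dV}, $v\mapsto\delta V$ is elliptic of order one, since $Y=2(1+\nu)$.

Suppose that this operator is injective. Then $\|\delta V\|_0\ge c\|v\|_1$, and the Hessian is $H^1$-coercive for large $\alpha$. By Lemma \ref{lem:gard} i), $\cJ$ is strictly convex near $0$ in $H^s$. The assertion then follows from Theorem \ref{thm:opt} ii).

It remains to prove injectivity. By rotational symmetry, $\delta V=c_l(r_0)v$ for spherical harmonics $v$ of degree $l$. Pulling back to a fixed shell shows that $c_l$ is analytic in $r_0$. So it suffices to show that no $c_l$ vanishes identically. The load $t$ is self-equilibrated; let $u^0$ solve the traction problem for $t$ in the unit ball. Extended by zero, $u'$ is the projection of $u^0$, in the elastic energy, onto the fields which vanish on $\{|x|\le r_0\}$. Fields vanishing near the origin are dense in $H^1$. Hence $\sigma(u')\to\sigma(u^0)$ in $L^2$ as $r_0\to0$, and also on $\Gamma$ by boundary regularity.

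If $c_l\equiv0$, the harmonic function $\Div u^0$ thus vanishes on $\Gamma$, and so in the ball. Then $u^0$ and $x\cdot u^0$ are harmonic, and
\[
\sigma(u^0)x=\mu\big((x\cdot\nabla)u^0+\nabla(x\cdot u^0)-u^0\big)
\]
is a harmonic, divergence free extension of $t$. But with $r=|x|$, the harmonic extension of $t$ is
\[
\frac{l-1}{2l+1}\nabla(r^lv)+\frac{l+2}{2l+1}\,r^{2l+3}\nabla(r^{-l-1}v).
\]
Its divergence is a nonzero multiple of $r^lv$, which is a contradiction.
\end{proof}

\section{Perspective on further research}

Theorem \ref{thm:conv} does not exclude that the surface becomes singular, touches itself or the clamped boundary, or develops a zero of the stress. At such a zero the symbol of the LCF functional vanishes, and we do not know whether the flow can be continued. We also make no claim on the existence of global minimizers.

Other surface loads on the design surface add second order terms to the linearized gradient, so the sign has to be examined anew. The same holds for models with notch support. The ceramic functional of \cite{Bi} is a volume integral and is not covered.

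For computations, Theorem \ref{thm:symbol} suggests an explanation of the roughening seen in unsmoothed descent. On a mesh of width $\Delta x$, explicit steps for a second order parabolic equation should be stable only up to a length of order $(\Delta x)^2/\max Q$. We have not analysed any discrete scheme. The operator with symbol $1+\Delta t\,|\xi|^2Q$ is a natural candidate for a semi-implicit method.

\section{Conclusions}

On a design surface which is traction free or under constant pressure, the leading part of the shape Hessian of a von Mises surface functional is the explicit function \eqref{eq:Q} of the local stress. For the LCF model with the data \eqref{eq:data} it is positive wherever the von Mises stress is nonzero. In the setting of Section 1, and as long as the shape stays non-degenerate, the two derivatives lost by the Hadamard gradient are therefore the source of smoothing. The unregularized flow exists and is analytic, it converges whenever it accumulates at a non-degenerate shape, and non-degenerate optimal shapes are analytic.

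\end{document}
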